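# Optimal Fluctuations Determine the Spectral Tails of a Weak Imaginary White-Noise Potential in Dimensions $d\le3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the optimal fluctuation method gives the exact exponential order of the density of states of $-\Delta+iV$, where $V$ is white noise in dimension $d\le3$, in the limit of weak disorder at fixed complex energy. The bounds hold in all sufficiently large volumes and, after renormalization of the energy, uniformly as the ultraviolet cutoff is removed. The cost of an eigenvalue $x+iy$ with $0<|y|\le x$ is shown to be of order $x^{1/2}|y|^{(3-d)/2}$. In $d=1$ we confirm the constant predicted by Izyumov and Simons for $|y|/x\to0$. In $d=2,3$ the cost is smaller than their prediction by a power of $|y|/x$, and in $d=2$ no optimal fluctuation is radial when $|y|/x$ is small. We also find the sharp constant for $|y|/x\to\infty$.

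---

A particle in a random imaginary potential is one of the simplest disordered non-Hermitian systems. At disorder strength $\gamma$, mean field theory confines its eigenvalues $z=x+iy$ to a strip $|y|<\Delta(x)\sim\gamma x^{(d-2)/2}$ [1]. Eigenvalues outside the strip are produced by rare configurations. Extending the instanton method of Zittartz and Langer [2], Izyumov and Simons [3] argued that their density is $\exp[-W(z)/\gamma]$ to exponential accuracy, where
$$W(z)=\inf\Big\{\tfrac12\int V^2:\ V\in L^2(\mathbb R^d;\mathbb R),\ z\text{ is an eigenvalue of }-\Delta+iV\Big\}.\tag{1}$$
For $|y|\ll x$ they obtained $W\approx\alpha|y|\sqrt x$ in $d=1$ from an approximate stationary point, assumed to be unique. For $d\ge2$ they assumed spherical symmetry and stated that $W/\gamma$ is proportional to $(x/|y|)^{d-1}|y|/\Delta(x)$.

Later physical work studied the edge of the strip in the presence of additional real disorder [4], and the tails produced by nearly flat regions of the potential [5]. For real white noise in $d=2,3$, the exponent of the Lifshitz tail is known rigorously [6]. The proofs rest on the min–max principle, which is unavailable here: a distant, weakly coupled part of a non-Hermitian system can in principle destroy a local eigenvalue. On the deterministic side, an inequality of Frank [7] bounds $W$ from below. Bögli and Cuenin [8] showed that this inequality is sharp in order among complex potentials, but their construction does not give the purely imaginary potentials required by Eq. (1). We know of no earlier proof that $W$ governs the density of states. Here we give one, and we show that the power $d-1$ above must be replaced by $(d-1)/2$.

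To define the model, let $\xi$ be standard real white noise on $\mathbb R^d$, $d\le3$. Let $\varrho$ be a smooth radial probability density supported in the unit ball, and put $\varrho_\eta=\eta^{-d}\varrho(\cdot/\eta)$ and $\xi_\eta=\varrho_\eta*\xi$ for $0<\eta\le1$. On a cube $\Lambda$ of side $L$, with Dirichlet conditions, consider
$$H=-\Delta+q,\qquad q=i\sqrt\gamma\,\xi_\eta-\gamma c_1+\gamma^2c_2 .\tag{2}$$
The real constants are the usual counterterms. Let $K$ be the fundamental solution of $-\Delta$ times a smooth radial cutoff, equal to one near $0$ and supported in the unit ball. Put
$$X=K*\xi_\eta,\qquad c_1=\mathbb E|\nabla X|^2,\qquad\tau_1=|\nabla X|^2-c_1 .$$
Put $X_2=K*\tau_1$ if $d=3$ and $X_2=0$ otherwise, and let $c_2=\mathbb E|\nabla X_2|^2$. The density of states is the measure
$$\mathcal N(A)=L^{-d}\,\mathbb E\,\#\{\text{eigenvalues of }H\text{ in }A\},$$
where eigenvalues are counted with algebraic multiplicity.

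**Theorem 1.** *Let $d\le3$. Let $\mathcal K$ be a compact and $\mathcal U$ an open subset of $\mathbb C\setminus[0,\infty)$, and let $w<\inf_{\mathcal K}W$ and $w'>\inf_{\mathcal U}W$ be real. There are $\gamma_0,\eta_0>0$ and a function $L_1$ such that*
$$\mathcal N(\mathcal K)\le e^{-w/\gamma},\qquad\mathcal N(\mathcal U)\ge e^{-w'/\gamma}\tag{3}$$
*whenever $0<\gamma\le\gamma_0$, $0<\eta\le\eta_0$ and $L\ge L_1(\gamma)$.*

These bounds survive the limits $L\to\infty$ and $\eta\to0$, taken in any order along any subsequence.

**Theorem 2.** *Let $d\le3$, $x>0$ and $y\ne0$. Then $W(x+iy)$ is finite and attained, and the following hold.*

*(a) For $|y|\le x$, $\ c\,x^{1/2}|y|^{(3-d)/2}\le W\le C\,x^{1/2}|y|^{(3-d)/2}$, where $c,C>0$ depend only on $d$.*

*(b) If $d=1$ and $|y|/x\to0$, then $W/(|y|\sqrt x)\to\alpha=\frac4{\sqrt6}\log(5+2\sqrt6)$.*

*(c) If $|y|/x\to\infty$, then $W/(y^2x^{-d/2})\to v_d/2$. Here $v_d$ is the volume of the ball whose lowest Dirichlet eigenvalue is $1$.*

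*(d) If $d=2$, $|y|\le x$ and $0<\delta<\frac12$, every radial competitor in Eq. (1) costs at least $c_\delta\,x(|y|/x)^\delta$. Hence no minimizer is radial when $|y|/x$ is small.*

The lower bound in (a) is Frank's. The constant in (b) and the powers in (c) were predicted in Ref. [3].

We first prove Theorem 1 and then evaluate $W$. Throughout, $\|\cdot\|$ is the $L^2$ norm or an operator norm, $\|\cdot\|_Q$ is the norm of $L^2(Q)$, and $G_0(z)=(-\Delta-z)^{-1}$ on $\mathbb R^d$. We write $\langle z\rangle=1+|z|$ and $\|v\|_z^2=\|\nabla v\|^2+\langle z\rangle\|v\|^2$, with dual norm $\|\cdot\|_{z,*}$. Constants never depend on $\gamma$, $\eta$ or $L$. Perturbation theory of isolated eigenvalues [9] is used freely.

An eigenfunction in Eq. (1) satisfies $x\|\psi\|^2=\|\nabla\psi\|^2$, so $W=\infty$ for $x\le0$. Conjugation, dilation and Theorem 1.1 of Ref. [7] give, respectively,
$$W(\bar z)=W(z),\quad W(tz)=t^{2-d/2}W(z),\quad W(z)\ge c|z|^{1/2}\operatorname{dist}(z,[0,\infty))^{(3-d)/2}.\tag{4}$$

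**Lemma 1.** *On $\mathbb C\setminus[0,\infty)$ the function $W$ is lower semicontinuous, and it is attained where finite. Let $\Omega$ be the union of the sector $\Sigma=\{|\arg(-1-z)|\le\pi/3\}$ and a compact subset of $\{z\notin[0,\infty):W(z)>w\}$. Then*
$$\|u\|_z\le C\|(-\Delta+ih-z)u\|_{z,*}\tag{5}$$
*for all $z\in\Omega$, all $u\in H^1(\mathbb R^d)$ and all real $h$ with $\frac12\|h\|^2\le w$.*

*Proof.* Suppose that $z_n\to z\notin[0,\infty)$, $\frac12\|h_n\|^2\le w$, $\|u_n\|_{H^1}=1$ and $(-\Delta+ih_n-z_n)u_n\to0$ in $H^{-1}$. Then $c\le\|h_nu_n\|_{H^{-1}}\le C\|u_n\|_{L^3}$. A bounded sequence in $H^1$ that stays away from zero in $L^3$ has, after translations, a nonzero weak limit point $u$ [10]. If $h$ is a corresponding weak limit of the translated $h_n$, then $(-\Delta+ih-z)u=0$ and $\frac12\|h\|^2\le w$. This proves semicontinuity, attainment, and Eq. (5) on the compact set. On $\Sigma$, the real part of the quadratic form is at least $c\|u\|_z^2$. ∎

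The roughness of the noise is removed by a substitution $u=\phi v$. This exponential transform is familiar from the Hermitian problem [6,11]. Since the coupling is now imaginary, we derive the estimates that we need.

For smooth $q$ and $\phi$ on a cube $U$, put $Y=\phi(-\Delta+q)\phi$. Let $[Y]$ be the best constant in
$$\Big|\int Yv_1v_2\Big|\le[Y]\,\|v_1\|_{H^{7/8}}\|v_2\|_{H^{7/8}},\qquad v_1,v_2\in H^1_0(U).$$
For $M\ge1$, call $q$ *$M$-tame* on $U$ if some $\phi$ has $\sup|\phi-1|<10^{-2}$ and $[Y]<M$. For $\delta\le10^{-2}$, call it *$\delta$-small* if some $\phi$ has $\sup|\phi-1|<\delta$ and $[Y]<\delta$. Both properties pass to subcubes and are open under uniform perturbation of $q$. Adding $ih$ to $q$ raises $[Y]$ by at most $C\|h\|$, because $H^{7/8}\subset L^4$.

**Lemma 2.** *The following hold uniformly in $\eta$.*

*(i) On a fixed cube, $\mathbb P(q\text{ is }\delta\text{-small})\to1$ as $\gamma\to0$.*

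*(ii) For every $p$ there is $\gamma_p>0$ such that, for $\gamma\le\gamma_p$ and a cube of side $L\ge1$, $\ \mathbb P(q\text{ is not }M\text{-tame})\le C_pL^dM^{-p}$.*

*Proof.* Write $-\Delta K=\delta_0+k$ with $k\in C_c^\infty$, and put
$$g=-i\sqrt\gamma,\quad Z=gX+g^2X_2,\quad\tau_2=\nabla X\cdot\nabla X_2,\quad\tau_3=|\nabla X_2|^2-c_2.$$
For $\phi=e^Z$, direct calculation gives
$$Y=\begin{cases}e^{2Z}(g\,k*\xi_\eta-g^2\tau_1),&d\le2,\\ e^{2Z}\big[k*(g\xi_\eta+g^2\tau_1)-g^4\tau_3\big]-2g^3e^{2g^2X_2}\,(e^{2gX}\tau_2),&d=3.\end{cases}\tag{6}$$
Say that a stationary field has *class $s$* if all moments of its local Hölder–Besov norms $C^s$ are bounded uniformly in $\eta$. We use these standard facts [12].

- If averages against bounded test functions at scale $\lambda\le1$ are $O(\lambda^{s'})$ in every $L^p(\mathbb P)$, with $s'\le0$, the field has every class $s<s'$.
- A Gaussian polynomial of degree $n\ge1$ has $L^p$ norm at most $C_p^n$ times its $L^2$ norm.
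- Convolution with $K$ gains two derivatives.
- For $0<a<b$, multiplication maps $C^b\times C^{-a}$ to $C^{-a}$, and $H^b\times C^{-a}$ to $H^{-b}$.

In particular $X$ has class $1/4$. Let $\Gamma$ be its covariance, so that $R=-\nabla^2\Gamma$ is the covariance of $\nabla X$. For $d\le2$, $R$ is at most logarithmically singular, so $\tau_1$ has class $-1/8$.

Now let $d=3$. Then $\Gamma$ is $-|r|/8\pi$ plus a smooth function, convolved with $\varrho_\eta*\varrho_\eta$. For $|r|>2\eta$ this convolution turns $|r|$ into $|r|+c\eta^2/|r|$. Hence, locally,
$$|\nabla\Gamma|\le C,\qquad|R|\le C/|r|,\qquad|\Gamma''|\le C+C\eta^2(|r|+\eta)^{-3},$$
where primes denote radial derivatives. Thus $J=R\nabla K=-\Gamma''\nabla K$ is bounded in $L^1$. The covariance of $\tau_1$ is $O(|r|^{-2})$, so $X_2$ has class $7/8$.

For $|r-r'|\le2$ put $\kappa_r=|\nabla K(r-\cdot)|$ and $\mathcal L=\log(4/|r-r'|)$. Power counting gives
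$$\iint\frac{\kappa_r(a)\kappa_{r'}(a')}{|a-a'|^2}\le C\mathcal L,\quad\Big\|\frac{\kappa_r}{|\cdot-r'|}\Big\|_{6/5}\le\frac C{|r-r'|^{1/2}},\quad\Big\|\frac{\kappa_r}{|\cdot-r'|^{1/2}}\Big\|_{6/5}\le C\mathcal L.\tag{7}$$
We also use the Hardy–Littlewood–Sobolev (HLS) inequality $\iint f_1(a)f_2(a')|a-a'|^{-1}\le C\|f_1\|_{6/5}\|f_2\|_{6/5}$.

The covariance of $\tau_3$ is a sum of Wick graphs with vertices $1,2$ weighted by $\kappa_r$ and vertices $3,4$ weighted by $\kappa_{r'}$. The double-edge graphs $(13)(24)$ and $(14)(23)$ are $O(\mathcal L^2)$ by Eq. (7). The cycle $1324$ is bounded by these two, by the arithmetic–geometric mean inequality. The other cycles are $O(\mathcal L^2)$ by HLS, applied first to $3,4$ and then to $1,2$. So $\tau_3$ has class $-1/8$.

Next, with $A=\nabla X$ and summation over repeated indices,
$$\tau_2(r)=\int\partial_iK(r-a):\!A_i(r)A_j(a)A_j(a)\!:da+2\int J(r-a)\cdot A(a)\,da.$$
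Consider the two-point function of $e^{tX}\tau_2$ for $t\in\mathbb C$. The factor $e^{tX(r)+\bar tX(r')}$ contributes a constant of modulus at most $e^{C|t|^2}$, and shifts $A$ by a deterministic function bounded by $C|t|$. The contractions between the two cubic terms are at most $C(1+|t|)^6\mathcal L/|r-r'|$, by Eq. (7) and HLS. Each term containing $J$ has at most one contraction, so it is bounded by a convolution of $1/|r-r'|$ with a measure of mass $C(1+|t|)^4$. Averages at scale $\lambda$ therefore have $L^2$ norm at most $Ce^{C|t|^2}\lambda^{-2/3}$.

By Cauchy's estimate, the averages of $X^n\tau_2/n!$ have $L^2$ norm at most $C_bb^{-n}\lambda^{-2/3}$ for every $b>0$. They are polynomials of degree $n+3$, so the exponential series can be summed in every $L^p$. Thus $e^{2gX}\tau_2$ has class $-3/4$, uniformly for $\gamma\le1$.

Finally, $\operatorname{Re}Z=-\gamma X_2$. The local supremum of the quadratic field $X_2$ has an exponential moment, uniformly in $\eta$. For $\gamma\le\gamma_p$, therefore, the local norms of $Z$ and $e^Z-1$ in $C^{1/4}$, and of $Y$ in $C^{-3/4}$, are $O(\sqrt\gamma)$ in $L^p(\mathbb P)$. Since $[Y]\le C\|Y\|_{C^{-3/4}}$, this proves (i).

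For (ii), let $m$ be the maximum of $\|Z\|_{C^{1/4}}+\sup e^{2|\operatorname{Re}Z|}+\|Y\|_{C^{-3/4}}$ over overlapping unit cubes covering a neighborhood of $U$. Then $\mathbb Em^p\le C_pL^d$. Take $\phi=\sigma e^Z$, where $\sigma=\exp(-\varrho_t*Z)$ and $t=(Cm)^{-4}$. This makes $|\phi-1|<10^{-2}$. It replaces $Y$ by $\sigma^2Y-\sigma\nabla\cdot(e^{2Z}\nabla\sigma)$, whose $C^{-3/4}$ norm is bounded by a fixed polynomial in $m$. Since $p$ is arbitrary, (ii) follows. ∎

Suppose that $q$ is $M$-tame on $U$, and put
$$P=\phi(H-z)\phi=-\nabla\cdot\phi^2\nabla+Y-z\phi^2.$$
Let $z$ lie in $\Sigma$ or in a fixed bounded set. Let $\chi$ be real and Lipschitz, with $\chi v\in H_0^1(U)$. The inequality $M\|\cdot\|^2_{H^{7/8}}\le\frac1{10}\|\cdot\|_{H^1}^2+CM^8\|\cdot\|^2$ gives
$$\tfrac14\|\chi v\|_z^2\le\operatorname{Re}\int\chi^2\bar v\,Pv+CM^8\|\chi v\|^2+C\|v\nabla\chi\|^2.\tag{8}$$
We shall also use the identity
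$$P(\chi^2v)=\chi^2Pv-2\phi^2\chi\nabla\chi\cdot\nabla v-2\nabla\cdot(\phi^2\chi v\nabla\chi).\tag{9}$$

We can now prove the upper bound in Eq. (3). The min–max principle is replaced by the following variant of Girko's Hermitization [13].

**Lemma 3.** *Let $\Theta$ be continuous and subharmonic on $\mathbb C$, with $0\le\Theta\le C\langle z\rangle^{3/2}$. Let $A$ be an $n\times n$ matrix with eigenvalues $z_j$, and let $F$ map $\mathbb C^n$ linearly into a Hilbert space. Suppose that*
$$\langle z\rangle^2\|u\|^2\le C_0\big(\|(A-z)u\|^2+\|Fu\|^2\big)\tag{10}$$
*for all $u$ and all $z\in\operatorname{supp}\Theta$. Then $\ \pi\sum_j\Theta(z_j)\le C_0^2\|F\|_{\rm HS}^2\int\Theta\langle z\rangle^{-4}dx\,dy$.*

*Proof.* Put $B=A-z$ and $S=B^*B+F^*F+\varepsilon$, with $\varepsilon>0$. Differentiation gives
$$\tfrac14\Delta\log\det S=\operatorname{tr}\big[S^{-1}(1-BS^{-1}B^*)\big]\le\|S^{-1}\|^2\big(\|F\|^2_{\rm HS}+n\varepsilon\big).$$
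The inequality holds because $1-BS^{-1}B^*$ is nonnegative and has trace $\operatorname{tr}S^{-1}(F^*F+\varepsilon)$.

The function $\Phi=\log\det S-\log|\det B|^2$ is nonnegative. At infinity its derivatives of order $j\le2$ are $O(|z|^{-2-j})$. We may therefore integrate by parts:
$$0\le\int\Phi\,\Delta\Theta=\int\Theta\,\Delta\log\det S-4\pi\sum_j\Theta(z_j).$$
On $\operatorname{supp}\Theta$ we have $\|S^{-1}\|\le C_0\langle z\rangle^{-2}$. Let $\varepsilon\to0$. ∎

Fix $0<w<\inf_{\mathcal K}W$. By Eq. (4), every point of $\mathcal K$ is joined to $\Sigma$ inside the open set $\{W>w\}$: go outward along a ray, and then along a large circle. Start from the subharmonic function equal to $\operatorname{Re}(-1-z)^{3/2}$ on $\Sigma$ and to zero elsewhere. Replace it successively by its Poisson integral in each disc of finitely many overlapping chains along these paths. This gives a function $\Theta$ as in Lemma 3, positive on $\mathcal K$ and supported in a set $\Omega$ as in Lemma 1.

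Divide $\Lambda$ into congruent cubic cells $Q$ of side between $R$ and $2R$. Let $Q^*\subset\Lambda$ be a cube of $3^d$ cells containing $Q$ and every cell that touches it. For $z\in\Omega$ and $u$ in the domain of $H$, put $f=(H-z)u$. We shall find operators $F_Q$, independent of $z$, such that
$$\|u\|_Q^2\le10^{-d}\|u\|_{Q^*}^2+C\langle z\rangle^{-2}\big(\|f\|^2_{Q^*}+\|F_Qu\|^2\big).\tag{11}$$

Call $Q$ *regular* if it does not touch $\partial\Lambda$ and $q=q'+ih$ on $Q^*$, where $q'$ is $\delta$-small, $h$ is real and $\frac12\|h\|^2\le w$. For such a cell use the function $\phi$ belonging to $q'$, and put $v=u/\phi$. Choose $\chi=1$ on $Q$, supported at distance at least one from $\partial Q^*$, with $|\nabla\chi|\le C/R$.

In the norms of Eq. (5), $P$ differs from $-\Delta+ih-z$ by $O(\delta)$. For small $\delta$, Eqs. (5) and (9) therefore give
$$\|\chi^2v\|_z\le C\langle z\rangle^{-1/2}\big(\|f\|_{Q^*}+R^{-1}\|\chi\nabla v\|\big)+CR^{-1}\|u\|_{Q^*}.$$
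By Eq. (8), $\|\chi\nabla v\|\le C(\|f\|_{Q^*}+\|u\|_{Q^*})$. The constants do not depend on $R$. Fixing $R$ large gives Eq. (11) with $F_Q=0$.

For any other cell, let $M$ be the least integer $\ge M_0$ such that $q$ is $M$-tame on $Q^*$. Choose $\chi=1$ on $Q$ and $\chi=0$ on $\Lambda\setminus Q^*$, with bounded gradient. Let $\Pi$ average over subcubes of $Q^*$ of side about $cM^{-4}$, and put $F_Qu=M^8\Pi(\chi u/\phi)$. Poincaré's inequality gives
$$M^8\|\chi v\|^2\le\|F_Qu\|\,\|\chi v\|+Cc^2\|\nabla(\chi v)\|^2 .$$
For small $c$, Eq. (8) becomes
$$(M^8+\langle z\rangle)\|u\|_Q^2\le C\|u\|_{Q^*}\big(\|u\|_{Q^*}+\|f\|_{Q^*}+\|F_Qu\|\big).$$
Fixing $M_0$ large gives Eq. (11), with $\|F_Q\|^2_{\rm HS}\le CM^{16+4d}$.

Almost every point lies in at most $5^d$ cubes $Q^*$. Summing Eq. (11) thus gives Eq. (10), with $F=\bigoplus F_Q$ and with $A$ the restriction of $H$ to its root vectors for eigenvalues in $\mathcal K$.

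It remains to count the irregular cells. Gaussian isoperimetry [14] says that an event of probability at least $\frac12$, enlarged by the $L^2$ ball of radius $t$, has probability at least $1-e^{-t^2/2}$. Take $t^2=2w/\gamma$ and use Lemma 2(i). For small $\gamma$, an interior cell is then irregular with probability at most $e^{-w/\gamma}$. Lemmas 2(ii) and 3 and Hölder's inequality yield, for any $p>1$ and small $\gamma$,
$$\mathcal N(\mathcal K)\le C_pe^{-(1-1/p)w/\gamma}+C/L.$$
Since $w$ may be increased slightly, the upper bound in Eq. (3) follows.

For the lower bound we must show that an optimal fluctuation keeps its eigenvalue in an arbitrarily large sample. We use multiscale analysis [15]. Following Bourgain and Krüger [16], we use Cartan's estimate in place of a Wegner estimate. The next lemma passes from lines to the Gaussian measure, in the manner of Ref. [17].

**Lemma 4.** *Let $\nu$ be the standard Gaussian measure on $\mathbb R^n$. Let $\mathcal G,\mathcal B$ be open sets with $\nu(\mathcal G)>\frac12$. Suppose that $|\{t\in[-1,1]:a+th\in\mathcal B\}|\le\varepsilon<1$ whenever $a\in\mathcal G$ and $|h|\le\ell$. Then $\nu(\mathcal B)\le\ell\varepsilon+Ce^{-c\ell}$, with absolute constants.*

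*Proof.* The localization lemma [18] states that two integrable lower semicontinuous functions with positive integrals also have positive integrals along some segment, weighted by the $(n-1)$th power of a nonnegative affine function. If $\nu(\mathcal B)>\beta$, it produces a probability measure $\nu'$ on a segment with $\nu'(\mathcal G)>\frac12$ and $\nu'(\mathcal B)>\beta$. The segment is not a point, because $\mathcal G\cap\mathcal B=\emptyset$.

The density of $\nu'$ is a standard Gaussian times a log-concave function. Hence its standard deviation $\sigma$ is at most $1$, its density is at most $1/\sigma$, and its mass farther than $s\sigma$ from the mean is at most $Ce^{-cs}$ [19]. By Chebyshev's inequality, some $a\in\mathcal G$ on the segment lies within $2\sigma$ of the mean. Taking $h$ along the segment with $|h|=\ell\sigma$ gives $\beta\le\ell\varepsilon+Ce^{-c\ell}$. ∎

Fix a closed disc $D_0\subset\mathbb C\setminus[0,\infty)$. For $z\in D_0$, let $G_\Lambda=(H-z)^{-1}$, extended by zero outside $\Lambda$. In the next two lemmas distances refer to the maximum norm. Put
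$$\|G_\Lambda\|_\mu=\sup\{\|e^\varphi G_\Lambda e^{-\varphi}\|:\varphi\text{ real and }\mu\text{-Lipschitz}\},$$
with value $\infty$ if $z$ is an eigenvalue. Let $\mu(L)=\mu_0(1+1/\log L)$, where $\mu_0<\frac12$ is small in terms of $D_0$. Call a cube of side $L$ *good* if $q$ is $L$-tame there and $\|G_\Lambda\|_{\mu(L)}<e^{\sqrt L}$.

**Lemma 5.** *There are $L_*$ and $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, $z\in D_0$ and every $\eta$, a cube of side $L\ge L_*$ is good with probability at least $1-L^{-200d}$.*

*Proof.* Put $P_\varphi=e^\varphi Pe^{-\varphi}$, where $|\nabla\varphi|\le2$. On an $M$-tame cube, Eq. (8) with $\chi=e^\varphi$ gives the first of the bounds
$$\|v\|_{H^1}\le C\|P_\varphi v\|_{H^{-1}}+CM^4\|v\|,\qquad\|P_\varphi^{-1}\|_{H^{-1}\to H^1_0}\le CM^8\big(1+\|e^\varphi G_\Lambda e^{-\varphi}\|\big).\tag{12}$$
The second follows by applying the first to $P_\varphi$ and to its transpose $P_{-\varphi}$.

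Let $U\subset\Lambda$ be a good cube of large side $\ell$. Let $Q\subset U$ be at distance at least $\ell/3$ from $\Lambda\setminus U$. If $\varphi$ is $\mu'$-Lipschitz with $\mu'\le\mu(\ell)$, and $f=(H-z)u$, we claim that
$$\|e^\varphi u\|_Q\le e^{2\sqrt\ell}\Big(\|e^\varphi f\|_U+e^{-(\mu(\ell)-\mu')\ell/6}\|e^\varphi u\|_U\Big).\tag{13}$$
Take $\chi=1$ within distance $\ell/6$ of $Q$ and $\chi=0$ on $\Lambda\setminus U$. Apply the second bound of Eq. (12) on $U$ to Eq. (9), with the weight $\varphi-(\mu(\ell)-\mu')\operatorname{dist}(\cdot,Q)$. By Eq. (8), the gradient term satisfies $\|e^\varphi\chi\nabla v\|\le C\|e^\varphi f\|_U+C\ell^4\|e^\varphi u\|_U$. This gives Eq. (13).

We now argue by induction on the scale. Let $L\ge L_0$, with $L_0$ large, and assume the assertion for sides between $L_0^{1/50}$ and $2L^{1/50}$. Divide $\Lambda$ into cells of side $\ell/3$, where $L^{1/50}\le\ell\le2L^{1/50}$, and define $Q^*$ as before. Extend the grid to $\mathbb R^d$. Consider the two open sets of potentials
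$$\mathcal G=\{\text{every }Q^*\text{ is good and }q\text{ is }\ell\text{-tame on }\Lambda\},\qquad\mathcal B=\{\|G_\Lambda\|_{\mu(L)}>\tfrac12e^{\sqrt L}\}.$$
We have $\mu(\ell)-\mu(L)\ge c/\log\ell$. Summing the squares of Eq. (13) therefore shows that $\|G_\Lambda\|_{\mu(L)}\le Ce^{2\sqrt\ell}$ on $\mathcal G$.

*A line through $\mathcal G$ rarely meets $\mathcal B$.* Let $q\in\mathcal G$. Let $h$ be real and smooth, with $\|h\|\le\ell$, and supported within distance one of a union of at most $j_0$ cells. The constant $j_0$ is fixed below. We show that
$$|\{t\in[-1,1]:q+ith\in\mathcal B\}|\le2d\,e^{-\ell}.\tag{14}$$
Take one of the $2d$ weights $\varphi=\pm\mu(L)r_i$. Put $b=i\phi^2h$, $\omega=e^{-\operatorname{dist}(\cdot,\operatorname{supp}h)}$ and $T=\omega P_\varphi^{-1}b$, acting on $H_0^1(\Lambda)$. By Eq. (12), both $T$ and $P_\varphi^{-1}b$ have norm at most $e^{3\sqrt\ell}$. Since $b\omega=b$,
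$$(P_\varphi+tb)^{-1}=P_\varphi^{-1}-tP_\varphi^{-1}b\,(1+tT)^{-1}\omega P_\varphi^{-1}.\tag{15}$$

Partition $\Lambda$ into subcubes of side about $\ell^{-5}$. Require both $v$ and $Tv$ to have mean zero on each subcube within distance $\ell$ of $\operatorname{supp}h$. These are $n\le C\ell^{6d}$ linear conditions. Under them, Poincaré's inequality and interpolation between $L^2$ and $L^6$ give
$$\|Tv\|\le C\ell^{-5}\|Tv\|_{H^1}+e^{3\sqrt\ell-\ell}\|v\|_{H^1},\qquad\|bv\|_{H^{-1}}\le C\ell\|v\|_{L^3(\operatorname{supp}h)}\le C\ell^{-3/2}\|v\|_{H^1}.$$
Now $P_{\varphi+\log\omega}Tv=bv$, so Eq. (12) gives $\|Tv\|_{H^1}\le\frac1{20}\|v\|_{H^1}$. Thus $T=T_1+T_2$, where $\|T_1\|\le\frac1{20}$ and $T_2$ has rank at most $n$.

For $|t|\le10$ put $\mathcal D(t)=\det[1+t(1+tT_1)^{-1}T_2]$. Then $\mathcal D(0)=1$. Both $|\mathcal D(t)|$ and $|\mathcal D(t)|\,\|(1+tT)^{-1}\|$ are at most $e^m$, where $m=C\ell^{6d+1/2}$. For such an analytic function, Cartan's estimate [20] states that $\log|\mathcal D|\ge-Cm\log(1/\varepsilon)$ on $[-1,1]$, outside a set of length $\varepsilon\le\frac12$. With $\varepsilon=e^{-\ell}$, the operator (15) has norm at most $\exp(\ell^{20})$ outside that set.

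Decomposing into unit blocks, we see that the $2d$ linear weights control all $\mu(L)$-Lipschitz weights up to a factor $CL^{2d}$. Since $\ell^{20}\le CL^{2/5}$, Eq. (14) follows.

*Resampling a few cells usually restores $\mathcal G$.* The potential on $Q^*$ depends only on the noise in the concentric block $\hat Q$ of $5^d$ cells. Call $Q$ *suspect* if, for some union $E$ of cells of $\hat Q$,
$$\mathbb P\big(Q^*\text{ is not good}\ \big|\ \xi|_E\big)>L^{-d}/8.$$
This event depends only on $\xi|_{\hat Q}$. By Markov's inequality its probability is at most $CL^d\ell^{-200d}\le CL^{-3d}$. So $101$ suspects with disjoint blocks exist with probability at most $CL^{-202d}$.

Otherwise, the union $S$ of the blocks of all suspects has at most $j_0=j_0(d)$ cells. There are at most $CL^{dj_0}$ possible sets $S$. If the noise in $S$ is resampled, each $Q^*$ fails to be good with probability at most $L^{-d}/8$. For a suspect this is the induction hypothesis, and for any other cell it is the definition.

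For each fixed $S$, the conditional probability given $\xi|_{S^c}$ that $q$ is not $\ell$-tame on $\Lambda$ exceeds $1/8$ with probability at most $C_pL^d\ell^{-p}$. Outside all these exceptional events, some admissible $S$ satisfies $\mathbb P(\mathcal G\mid\xi|_{S^c})\ge\frac34$.

Fix $S$ and a value of $\xi|_{S^c}$ with this property. Expand $\xi|_S$ in an orthonormal basis, and condition on all but finitely many coefficients. As the number of free coefficients grows, the conditional probabilities converge to those given $\xi|_{S^c}$, by reverse martingale convergence and the zero–one law. Lemma 4 and Eq. (14) thus give $\mathbb P(\mathcal B\mid\xi|_{S^c})\le Ce^{-c\ell}$. Summing over $S$,
$$\mathbb P(\Lambda\text{ is not good})\le CL^{-202d}+CL^{dj_0}\big(C_pL^d\ell^{-p}+e^{-c\ell}\big)\le L^{-200d},$$
provided that first $p$ and then $L_0$ are large.

It remains to start the induction for $L_*=L_0^{1/50}\le L\le L_0$. If $q$ is $\delta$-small, then $P_\varphi$ differs from $-\Delta-z$ by $O(\delta+\mu_0)$ as a map from $H_0^1$ to $H^{-1}$. For small $\delta$ its inverse is then bounded in terms of $D_0$ alone, and the cube is good. Lemma 2(i) gives the required probability once $\gamma$ is small. ∎

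**Lemma 6.** *Fix $\varepsilon>0$ and the radius of a ball $B$. Let $\gamma$ be small and $L$ large, and let the center of $B$ lie in $\Lambda$ at distance at least $L/4$ from $\partial\Lambda$. Then, for every $z\in D_0$ and every $\eta$,*
$$\mathbb P\big(\|1_B(G_\Lambda(z)-G_0(z))\|<\varepsilon\big)\ge\tfrac34.$$

*Proof.* Put the origin at the center of $B$. Let $U_j\subset\Lambda$ be the centered cubes of sides $\ell_j=3^j\ell_0$. For a fixed large $\ell_0$, these cubes and $\Lambda$ are all good with probability at least $7/8$. On that event, $u=G_\Lambda f$ satisfies
$$\|u\|_{U_j}\le e^{4\sqrt{\ell_j}}\|f\|.\tag{16}$$
For the largest cube this holds because its side exceeds $L/6$. For the others it follows by downward induction from Eq. (13) with $\varphi=0$.

By Lemma 2(i), it suffices to show that Eq. (16), together with sufficient smallness of $q$ on a large fixed cube, implies the desired bound. Consider any sequences $\Lambda_n\to\mathbb R^d$ and $z_n\to z$, unit vectors $f_n\rightharpoonup f$, and potentials that satisfy Eq. (16) and are $1/n$-small on the centered cube of side $n$. By Eq. (8), $u_n/\phi_n$ is locally bounded in $H^1$. Each limit point $u$ in $L^2_{\rm loc}$ solves $(-\Delta-z)u=f$ and grows subexponentially. Since the kernel of $G_0(z)$ decays exponentially, $u=G_0(z)f$. This is also the local limit of $G_0(z_n)f_n$, as required. ∎

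**Lemma 7.** *If $w'>\inf_{\mathcal U}W$, there is a real $V\in C_c^\infty$ with $\frac12\|V\|^2<w'$ such that $-\Delta+iV$ has an eigenvalue $z_0\in\mathcal U$ with eigenspace $\mathbb C\psi$ and $\int\psi^2\ne0$. Moreover, there are real $V_1,V_2\in C_c^\infty$ for which $\int V_1\psi^2$ and $\int V_2\psi^2$ are linearly independent over $\mathbb R$.*

*Proof.* Isolated eigenvalues are stable under $L^2$ perturbations. So there are pairs $(V,z_0)$ with $V\in C_c^\infty$, $\frac12\|V\|^2<w'$ and eigenvalue $z_0\in\mathcal U$. Choose one of least algebraic multiplicity and, subject to this, of least geometric multiplicity.

For real $f\in C_c^\infty$ and small real $t$, the potential $V+tf$ then has a single eigenvalue $z_t$ near $z_0$, with the same multiplicities. The eigenvalue is differentiable in $t$, being the normalized trace of a reduced operator. The eigenspace is continuous, because its dimension is constant. Every eigenfunction $\psi$ is thus a limit of eigenfunctions $\psi_t$, and
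$$it\int f\psi\psi_t=(z_t-z_0)\int\psi\psi_t,\qquad\text{so that}\qquad i\int f\psi^2=\dot z_0\int\psi^2.$$
As $f$ is arbitrary, $\int\psi^2\ne0$ for every eigenfunction. A quadratic form on a complex space of dimension at least two has a nontrivial zero, so the eigenspace is a line.

If $V_1,V_2$ did not exist, a change of phase would make $\psi^2$ real. Then $\Delta\psi/\psi$ would be real wherever $\psi\ne0$. This forces $-\Delta\psi=x_0\psi$, which is impossible in $L^2$. ∎

Put $h_s=V+s_1V_1+s_2V_2$ and $V_s=\varrho_\eta*h_s$. Take a ball $B$ that contains all these supports and carries more than $3/4$ of $\int|\psi|^2$. Place it in $\Lambda$ as in Lemma 6, with $D_0$ centered at $z_0$. When $G_\Lambda(z)$ exists, the eigenfunctions of $H+iV_s$ at $z$ are the functions $-iG_\Lambda V_sf$ with $f$ in the kernel of
$$\mathcal A(z,s)=1+i1_BG_\Lambda(z)V_s\quad\text{on }L^2(B).$$

The free operator $\mathcal A_0=1+i1_BG_0(z_0)V$ has kernel spanned by $1_B\psi$, and its transpose has kernel spanned by $V\psi$. A Schur complement gives an analytic scalar function $E(\mathcal A)$ near $\mathcal A_0$ which vanishes exactly when $\mathcal A$ has a kernel. That kernel is then a line close to $\mathbb C1_B\psi$. With a suitable normalization, the differential at $\mathcal A_0$ is $dE(\dot{\mathcal A})=\int V\psi\,\dot{\mathcal A}\psi$. Since $G_0(z_0)V\psi=i\psi$, the free family has, at $(z_0,0)$,
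$$\partial_zE=-i\int\psi^2,\qquad\partial_{s_j}E=-\int V_j\psi^2.\tag{17}$$

Choose $s_0$ small, with $\sup_{|s|\le s_0}\frac12\|h_s\|^2<w'$. Then choose a disc $D\subset\mathcal U$ about $z_0$, and $\varepsilon$ and $\eta_0$, all sufficiently small. Let $\mathcal Z$ be the random open set of $z\in D$ at which $\|1_B(G_\Lambda-G_0)\|<\varepsilon$. On $\mathcal Z$, the operator $\mathcal A$ and its first derivatives are close to the free ones. For the $z$ derivative this follows from $\partial_z(1_BG_\Lambda1_B)=(1_BG_\Lambda)(1_BG_\Lambda)^T$.

By Eq. (17) and the implicit function theorem, there is a smooth map $s:\mathcal Z\to\{|s|<s_0\}$ with $|\det Ds|\ge c$ such that $z$ is an eigenvalue of $H+iV_{s(z)}$. Its eigenspace is a line close to $\mathbb C\psi$ in $L^2(\mathbb R^d)$.

Let $N_B(q)$ count the eigenvalues in $D$ whose eigenspace is a line with more than half of its mass in $B$. The area formula gives
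$$\int_{|s|<s_0}N_B(q+iV_s)\,ds\ge c|\mathcal Z|.$$
The Cameron–Martin formula gives, for each $s$,
$$\mathbb EN_B(q)=e^{-\|h_s\|^2/2\gamma}\,\mathbb E\big[N_B(q+iV_s)\,e^{-\xi(h_s)/\sqrt\gamma}\big].$$
Restrict the last expectation to an event of probability at least $3/4$ on which $\xi(V),\xi(V_1),\xi(V_2)$ are bounded. By Lemma 6, the integral of $|\mathcal Z|$ over that event is at least $|D|/2$. Integration in $s$ now yields
$$\mathbb EN_B\ge c\exp\Big(-\frac1{2\gamma}\sup_{|s|\le s_0}\|h_s\|^2-\frac C{\sqrt\gamma}\Big).$$
There are $cL^d$ disjoint admissible balls, and disjoint balls count different eigenvalues. This gives the lower bound in Eq. (3) and proves Theorem 1. ∎

We turn to Theorem 2, beginning with one dimension. By Eq. (4) we may take $y>0$. To bound $W$ from below we may also take $V\in C_c^\infty$, by stability of eigenvalues, and then $x=1$, by scaling. The amplitudes $a=(\psi-i\psi')/2$ and $b=(\psi+i\psi')/2$ satisfy
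$$a'=ia+\tfrac12(V-y)(a+b),\qquad b'=-ib-\tfrac12(V-y)(a+b).$$
Define a unit vector $\mathbf n$ by
$$n_1+in_2=\frac{2a\bar b}{|a|^2+|b|^2},\qquad n_3=\frac{|a|^2-|b|^2}{|a|^2+|b|^2}.$$
It moves along the vector field $2\partial_\vartheta+(V-y)\mathcal X$, where $\vartheta$ is the azimuth and $\mathcal X$ is smooth. In particular,
$$n_3'=(V-y)(1+n_1-n_3^2).$$
On the two sides of the support of $V$ we have $n_3=\mp1+O(y^2)$. Fix $\lambda\in(0,1)$. For small $y$ there is an interval $I$ on which $n_3$ passes from $-\lambda$ to $\lambda$ without leaving $[-\lambda,\lambda]$. Put
$$\sigma=2\lambda\,\frac{1+n_1-n_3^2}{\frac32-n_3^2},\qquad f=\sigma-\tfrac12\sigma^2.$$
The inequality $(V-y\sigma)^2\ge0$ reads $\frac12V^2\ge y(V-y)\sigma+y^2f$.

The azimuthal mean of $f$ is $\bar f=2\lambda(1-\lambda)(1-n_3^2)/(\frac32-n_3^2)$, which is at least $c_\lambda>0$ on $I$. Write $f-\bar f=2\partial_\vartheta\Xi$, with $\Xi$ smooth on $|n_3|\le\lambda$. Then, for small $y$,
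$$\int_If\ge c_\lambda|I|-C-C\int_I|V-y|\ge-C-C\int V^2 .$$
It follows that
$$\Big(\frac12+Cy^2\Big)\int V^2\ge y\int_{-\lambda}^{\lambda}\frac{2\lambda\,dt}{\frac32-t^2}-Cy^2.$$
The last integral tends to $\alpha$ as $\lambda\to1$. This is the lower bound in (b).

For the upper bound we use the wavepacket of Ref. [3]. Put $z=k^2+\zeta$, with $k$ large, and
$$V_k(s)=U_0(s/k)+2U_2(s/k)\cos2ks.$$
Write $\psi=ae^{iks}+be^{-iks}$ and $\psi'=ik(ae^{iks}-be^{-iks})$. In the variable $\tau=s/k$ the equation becomes
$$2\dot a=(U_0+i\zeta)a+U_2b,\qquad2\dot b=-(U_0+i\zeta)b-U_2a,\tag{18}$$
up to bounded linear terms carrying factors $e^{\pm2ik^2\tau}$ or $e^{\pm4ik^2\tau}$. Choose
$$U_0=\frac{4\operatorname{sech}^2\tau}{1+2\operatorname{sech}^2\tau},\qquad U_2=\frac{2\operatorname{sech}\tau}{1+2\operatorname{sech}^2\tau},\qquad\text{so that}\quad\tfrac12\int(U_0^2+2U_2^2)\,d\tau=\alpha.$$
At $\zeta=i$, Eq. (18) has the decaying solution $(a,b)=\rho(\cos\theta,\sin\theta)$, where $\tan\theta=e^{-\tau}$ and $2\dot\rho/\rho=(U_0-1)\tanh\tau$.

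This is an isolated eigenvalue of a Dirac operator with essential spectrum $\mathbb R$. Cutting $U_0,U_2$ off smoothly far away changes the eigenvalue and the cost arbitrarily little. Do so, and let $D$ be a small disc in the upper half-plane isolating the new eigenvalue.

On the fixed support, integration by parts shows that the oscillating terms vanish as $k\to\infty$, locally uniformly in $\zeta$. The Wronskian of the two decaying solutions, divided by $2ik$, therefore converges to that of Eq. (18). By Hurwitz's theorem, $-\partial_s^2+iV_k$ has a fixed positive number of eigenvalues in $k^2+D$ for large $k$. On the boundary of this disc its Green function is bounded by $Ck^{-1}e^{-c|s-s'|/k}$, so its resolvent is bounded there uniformly in $k$.

One of these eigenvalues can be chosen continuously in $k$ [9]. Its ratio $y/x$ then takes all small positive values. Since $\frac12\int V_k^2\sim\frac k2\int(U_0^2+2U_2^2)$, scaling completes the proof of (b).

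In two dimensions we confine this grating to a thin amplifying waveguide, as in a distributed feedback laser [21]. The resulting rectangle has the proportions of the tubes of Ref. [8]. Use coordinates $(s,r)$, and let $\mathfrak h_g=-\partial_r^2+ig1_{|r|<1}$.

An eigenvalue $-\kappa^2$ of $\mathfrak h_g$ has $|\kappa|\le g$, because the free kernel is bounded by $1/(2|\kappa|)$. For small $g$ the odd matching condition has no solution. The even one, $p\tanh p=-\kappa$ with $p^2=\kappa^2+ig$, has the single simple root $\kappa=-ig+\frac23g^2+O(g^3)$. So the only eigenvalue is
$$\nu(g)=g^2+\tfrac43ig^3+O(g^4).$$
Fix $g_0>0$ such that $\operatorname{Im}\nu$ increases on $[0,g_0]$. Let $\nu=\nu(g_0)$, and let $\Pi$ be its spectral projection.

For $g\le g_0$ and any fixed $c>0$, the resolvents of $\mathfrak h_g$ are uniformly bounded on $\operatorname{Im}z\ge\operatorname{Im}\nu+c$. The resolvent of $\mathfrak h_{g_0}$ on $\ker\Pi$ is bounded on $\operatorname{Im}z\ge\operatorname{Im}\nu$. Both statements follow from the Born series for large $|z|$, and from compactness otherwise. By Fourier transformation in $s$, they remain true after $-\partial_s^2$ is added.

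Rescale the grating to $\tilde V(s)=\delta V_{k/\sqrt\delta}(\sqrt\delta s)=O(\delta)$, and let $\mathcal C=k^2+\nu+\delta\,\partial D$. The separable operator $H_1=-\partial_s^2+i\tilde V+\mathfrak h_{g_0}$ commutes with $\Pi$. For small $\delta$ and large $k$, it has a finite nonzero number of eigenvalues inside $\mathcal C$, and on $\mathcal C$
$$(H_1-z)^{-1}=\Pi\,O(\delta^{-1})+O(1).$$
Consequently
$$\|\tilde V1_{|r|>r_0}(H_1-z)^{-1}\|\le C\|1_{|r|>r_0}\Pi\|+C\delta\le\tfrac12,$$
once $r_0$ is fixed large and $\delta$ is fixed small. Removing the grating from $|r|>r_0$ therefore gives an operator $H_2$ with the same number of eigenvalues inside $\mathcal C$. Its resolvent is bounded on $\mathcal C$ uniformly in $k$.

To make the guide finite, take $\chi\in C_c^\infty(\mathbb R;[0,1])$ equal to one on $[-1,1]$. Let $H^t$, for $0\le t\le1$, be $H_2$ with $g_0$ replaced by $g_0[1-t+t\chi(s/Rk)]$. Use a partition of unity $\sum_j\chi_j(s)^2=1$ on the scale $\sqrt R\,k$. On each strip, $H^t$ is within $O(R^{-1/2})$ of either $H_2$ or some $-\partial_s^2+\mathfrak h_g$. Summing their resolvent bounds gives, for $z\in\mathcal C$,
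$$\|u\|^2\le C\|(H^t-z)u\|^2+CR^{-1}\big(\|u\|^2+k^{-2}\|\nabla u\|^2\big).$$
Also $\|\nabla u\|^2\le Ck^2\|u\|^2+\|(H^t-z)u\|\,\|u\|$. For a fixed large $R$, the operator $H^t-z$ is thus bounded below. It equals its transpose, so it is invertible. Hence the number of eigenvalues inside $\mathcal C$ does not depend on $t$.

At $t=1$ the potential is purely imaginary, bounded, and supported in an $O(k)\times O(1)$ rectangle. It has an eigenvalue with $x=k^2+O(1)$ and $c\le y\le C$, at a cost of at most $Ck\le C'\sqrt{xy}$. Continuity in $k$ and scaling give the upper bound in (a) for $d=2$ and all small $y/x$.

Radial potentials cannot do as well. Normalize $|z|=1$. Theorem 4.3 of Frank and Simon [22] and Hölder's inequality give, for radial $\mathcal V\ge0$ in $d=2$ and $\frac32<p<2$,
$$\beta:=\|\mathcal V^{1/2}G_0(z)\mathcal V^{1/2}\|\le C_p\|\mathcal V\|_{L^p}.$$
For a radial competitor $V$, take $\mathcal V=|V|1_{|V|>y/4}$. Since $yG_0^*G_0=\operatorname{Im}G_0$, we have $\|G_0\mathcal V^{1/2}\|^2\le\beta/y$. The Birman–Schwinger principle gives
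$$1\le\big\||V|^{1/2}G_0|V|^{1/2}\big\|\le\big(\sqrt\beta+\tfrac12\big)^2.$$
Hence $\beta\ge\frac14$ and $\int V^2\ge(y/4)^{2-p}\int\mathcal V^p\ge c_py^{2-p}$. This proves (d).

The remaining upper bounds, in every dimension, come from square wells. Let $B$ be the ball of volume $v_d$, let $a$ be its radius, and put $V=g1_B$. Put $\kappa=\sqrt{-z}$ with $\operatorname{Re}\kappa>0$. For the decaying radial solution outside $B$, the ratio $m(z)=-\psi'(a)/\psi(a)$ equals
$$\kappa\quad(d=1),\qquad\kappa\,\mathrm K_1(\kappa a)/\mathrm K_0(\kappa a)\quad(d=2),\qquad\kappa+1/a\quad(d=3),$$
where $\mathrm K_j$ are modified Bessel functions.

As $g\to\infty$ with $z-ig$ bounded, $|m|\to\infty$, and the matching condition tends to the Dirichlet condition. Rouché's theorem gives a continuous branch of radial eigenvalues $z_g=1+ig+o(1)$, at cost $\frac12v_dg^2$. By scaling, this is the upper bound in (c).

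Given $\theta\in(0,\pi/2)$, choose $g_1$ with $\arg z_{g_1}>\theta$. For $0\le g\le g_1$, consider the radial eigenvalues with $\theta\le\arg z<\pi/2$. They are bounded, since $y\le g$. They also satisfy
$$\int_B|\nabla\psi|^2+\operatorname{Re}m(z)\int_{\partial B}|\psi|^2=x\int_B|\psi|^2.$$
By Poincaré's inequality with boundary term, $\min(1,\operatorname{Re}m)\le Cx$. But $\operatorname{Re}m(z)/|z|\to+\infty$ as $z\to0$ in this sector. So these eigenvalues satisfy $|z|\ge c_\theta$. In $d=3$ we have $\operatorname{Re}m\ge1/a$, and the constant does not depend on $\theta$.

There are no eigenvalues at $g=0$. As $g$ decreases from $g_1$, some eigenvalue must therefore meet the ray $\arg z=\theta$. This gives
$$W(e^{i\theta})\le\tfrac12v_dg_1^2c_\theta^{\,d/2-2}.$$
Thus $W(e^{i\theta})$ is locally bounded on $(0,\pi/2)$, and it is bounded on $(0,\pi/4]$ when $d=3$. Together with the constructions above, Eq. (4) and Lemma 1, this proves finiteness, attainment and (a).

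For the lower bound in (c), normalize $x=\|\psi\|=\|\nabla\psi\|=1$. Put $\varepsilon=y^{-1/3}$, $f=\min(1,|\psi|^2/\varepsilon^2)$ and $M=\int f$. Testing the equation against $\bar\psi/\max(|\psi|,\varepsilon)^2$ and taking imaginary parts gives $\int(V-y)f=O(\varepsilon^{-2})$. Hence
$$\|V\|\sqrt M\ge yM-Cy^{2/3}.$$
The function $(|\psi|-\varepsilon)_+$ is nonzero on a set of volume at most $M$. Its norm is at least $1-\varepsilon\sqrt M$, and its gradient has norm at most $1$. The Faber–Krahn inequality gives $(M/v_d)^{1/d}\ge1-\varepsilon\sqrt M$, so $M\ge v_d-o(1)$. Therefore $\|V\|^2\ge(v_d-o(1))y^2$, which completes the proof of Theorem 2. ∎

Several questions remain open. Theorem 1 takes $\gamma\to0$ at fixed energy, so it does not describe the crossover at $|y|\sim\Delta(x)$, nor any pre-exponential factor. It bounds every limit point of the measures $\mathcal N$, but does not assert that they converge or have a density. For $d=2,3$ and $|y|\ll x$ we have determined the order of $W$, but not its leading constant.

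In conclusion, the variational problem (1) gives the exact weak-disorder exponent of the tail density of the operator (2) for $d\le3$. For $0<|y|\le x$ this exponent satisfies
$$\frac{W(x+iy)}\gamma\asymp\Big(\frac x{|y|}\Big)^{(d-1)/2}\frac{|y|}{\Delta(x)}.$$
For small $|y|/x$, this order is realized by a modulated grating in one dimension, by a grating inside a narrow guide in two, and by a well about one wavelength across in three.

---

[1] A. V. Izyumov and B. D. Simons, cond-mat/9811260.

[2] J. Zittartz and J. S. Langer, Phys. Rev. **148**, 741 (1966).

[3] A. V. Izyumov and B. D. Simons, *Optimal fluctuations and tail states of non-Hermitian operators*, cond-mat/9910163.

[4] F. M. Marchetti and B. D. Simons, cond-mat/0110467.

[5] P. G. Silvestrov, cond-mat/0008118.

[6] Y.-S. Hsu and C. Labbé, arXiv:2108.12230; T. Matsuda and W. van Zuijlen, arXiv:2211.01199.

[7] R. L. Frank, *Eigenvalue bounds for Schrödinger operators with complex potentials. III*, arXiv:1510.03411.

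[8] S. Bögli and J.-C. Cuenin, *Counterexample to the Laptev–Safronov conjecture*, arXiv:2109.06135.

[9] T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1976), Chaps. II, IV and VII.

[10] P.-L. Lions, Ann. Inst. H. Poincaré Anal. Non Linéaire **1**, 223 (1984), Lemma I.1.

[11] M. Hairer and C. Labbé, Electron. Commun. Probab. **20**, no. 43 (2015); M. Gubinelli, B. Ugurcan and I. Zachhuber, arXiv:1807.06825; A. Mouzard and E. M. Ouhabaz, arXiv:2309.02821.

[12] S. Janson, *Gaussian Hilbert Spaces* (Cambridge, 1997); H. Bahouri, J.-Y. Chemin and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations* (Springer, 2011); M. Hairer, Invent. Math. **198**, 269 (2014).

[13] V. L. Girko, Theory Probab. Appl. **29**, 694 (1985).

[14] C. Borell, Invent. Math. **30**, 207 (1975).

[15] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983).

[16] J. Bourgain, J. Stat. Phys. **134**, 969 (2009); H. Krüger, arXiv:1006.5233.

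[17] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001); F. Nazarov, M. Sodin and A. Volberg, St. Petersburg Math. J. **14**, 351 (2003).

[18] L. Lovász and M. Simonovits, Random Struct. Algorithms **4**, 359 (1993); R. Kannan, L. Lovász and M. Simonovits, Discrete Comput. Geom. **13**, 541 (1995).

[19] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007).

[20] B. Ya. Levin, *Distribution of Zeros of Entire Functions* (AMS, 1980), Chap. I, Theorem 11.

[21] H. Kogelnik and C. V. Shank, J. Appl. Phys. **43**, 2327 (1972).

[22] R. L. Frank and B. Simon, *Eigenvalue bounds for Schrödinger operators with complex potentials. II*, arXiv:1504.01144.
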